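# On the Number of Rollouts Needed for Globally Optimal Risk-Sensitive Control under Actuator Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulations it takes to control a nonlinear system with Gaussian input noise, a quadratic control cost and a bounded total state cost. Fix the number of inputs, the noise level, the control cost, the cost bound and the risk-sensitivity parameter $\theta\ge0$. For small $\varepsilon$ and horizons $\tau\ge1/\varepsilon$, the worst-case number of rollouts needed to come within $\varepsilon$ of the best feedback policy is $\tau^{\Theta(\log\log(1/\varepsilon))}$. The upper bound holds for measurable dynamics in any state dimension. The lower bound excludes any method that is polynomial in both $\tau$ and $1/\varepsilon$ on this class. We also find the exact level of risk aversion at which the exponent of $1/\varepsilon$ becomes bounded independently of the cost bound.

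## Introduction

The iterative linear exponential quadratic Gaussian algorithm is a standard tool for the risk-sensitive control of nonlinear systems. Roulet, Fazel, Srinivasa and Harchaoui (2019) analyzed a regularized version of it for bounded dynamics with Gaussian noise added to the inputs. Their guarantee concerns an open-loop command that is nearly stationary for a surrogate of the cost. We keep their noise model and ask for a feedback controller whose true cost is within $\varepsilon$ of the global optimum.

Three questions arise: (i) can such a controller avoid a cost exponential in the horizon or in the state dimension? (ii) how many simulations does it need? (iii) does risk aversion make the problem harder or easier?

Theorems 2.3 and 3.1 answer the first two. Let $Q(\tau,\varepsilon)$ be the least expected number of rollouts that suffices for every system whose total state cost lies in $[0,B]$. For small $\varepsilon$ and $\tau\ge\log_2(1/\varepsilon)$,

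$$
\tau^{\frac15\log_2\log_2(1/\varepsilon)-C}\ \le\ Q(\tau,\varepsilon)\ \le\ \tau^{2\log_2\log_2(1/\varepsilon)+C}\,\varepsilon^{-C}.
$$

Each doubling of the number of correct digits thus costs a fixed power of the horizon. Theorem 3.3 answers the third question. With noise variance $\sigma^2$ and control cost matrix $G$, the exponent of $1/\varepsilon$ can be made independent of $B$ if and only if $\theta\sigma^2G\succeq I$.

The constant $C$ depends on the number of inputs and on $\sigma,G,B,\theta$, and it may be very large. The results describe oracle complexity and do not provide a practical controller.

**Related work.** The linear quadratic problem was solved by Jacobson (1973) and Whittle (1981). For general dynamics, sparse sampling has a cost independent of the state space but exponential in the horizon, and this is unavoidable for arbitrary decision processes (Kearns et al., 2002). Path integral methods escape this cost when the Bellman equation can be made linear. They need either continuous time and a control cost matched to the noise (Kappen, 2005), or control over the whole transition law (Todorov, 2009).

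Bounds polynomial in $1/\varepsilon$ are known for a fixed discount factor (Grill et al., 2019; Beck et al., 2023) and for a fixed number of stages (Şen et al., 2026). Cetin et al. (2025) evaluate policies recursively at a horizon-free cost per decision, for packing problems and with an error $\varepsilon\tau$. Dvijotham et al. (2014) showed that $\theta\sigma^2G\succeq I$ makes the risk-sensitive cost convex over linearly parameterized policies. For the class studied here, we know of no earlier upper bound subexponential in $\tau$ and of no superpolynomial lower bound.

Several ingredients are borrowed. We use policy iteration as a Newton method (Puterman and Brumelle, 1979), improvement by rollouts (Tesauro and Galperin, 1996), splitting (Kahn and Harris, 1951) and multilevel estimation (Giles, 2008; Beck et al., 2023). The energy estimate and the continuation in the terminal cost have counterparts for quadratic backward stochastic differential equations (Tevzadze, 2008). The simulator in the lower bound follows an idea from query complexity (Gavinsky et al., 2019).

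Proofs are given in the Appendix.

## 1 Risk-sensitive control

**Problem formulation.** The state $x_t\in\mathbb R^d$ starts from a fixed point and evolves as

$$
x_{t+1}=\phi_t(x_t,y_t),\qquad y_t=u_t+w_t,\qquad t=0,\dots,\tau-1 .
$$

The command $u_t\in\mathbb R^p$ may depend on the past inputs $y_0,\dots,y_{t-1}$. The total state cost $\sum_t h_t(x_t)$ is a function $F(\bar y)$ of $\bar y=(y_0;\dots;y_{\tau-1})$.

**Assumption 1.1.** *The $w_t$ are independent with law $\mathcal N(0,\sigma^2I_p)$, $\sigma>0$. The control cost is $g(u)=\frac12u^\top Gu$ with $G\succ0$. The function $F$ is Borel with values in $[0,B]$, $B>0$.*

The objective is

$$
f_\theta=\frac1\theta\log\mathbb E\exp\theta\Big(F(\bar y)+\sum_{t=0}^{\tau-1}g(u_t)\Big),
$$

read as the expected cost when $\theta=0$. Its minimum over all feedback policies is denoted $f^*_\theta$.

Throughout, $C$ denotes a positive constant that depends only on $(p,\sigma,G,B,\theta)$ and may change from line to line. These parameters stay fixed when a time discretization is refined. Indeed, take $dx=b(x)dt+\Sigma(x)(v\,dt+\sigma\,dW)$ on a fixed interval, with bounded state costs and control cost $\int g(v)dt$. Its Euler scheme with step $\delta$ has the form above with $u_t=\sqrt\delta\,v_t$.

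**Oracle model.** A *rollout* is an evaluation of $F$ at one point. A *controller* is a randomized algorithm that knows the parameters, makes rollouts before and during the episode, and outputs the commands online. It is *$\varepsilon$-optimal* if $f_\theta\le f_\theta^*+\varepsilon$ for every $F$ in Assumption 1.1. The expectation in $f_\theta$ includes the randomness of the controller.

The cost of a controller is the supremum over $F$ of its expected number of rollouts. We let $Q(\tau,\varepsilon)$ be the infimum of this cost over $\varepsilon$-optimal controllers.

**Dynamic programming.** Rescaling the inputs replaces $(\sigma,G)$ by $(1,\sigma^2G)$, so we take $\sigma=1$ outside theorem statements. Set

$$
(T(x),\,c,\,\lambda)=\begin{cases}(e^{\theta x},\ 0,\ e^{\theta g})&\text{if }\theta>0,\\ (1+x,\ g,\ 1)&\text{if }\theta=0,\end{cases}\qquad \Phi=T(F),\qquad\Lambda=T(B).
$$

Then $1\le\Phi\le\Lambda$. For a bounded function $f$ on $\mathbb R^p$ and $w\sim\mathcal N(0,I_p)$, let

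$$
Pf(u)=\mathbb Ef(u+w),\qquad q(u,f)=c(u)+\lambda(u)Pf(u).
$$

The function $\kappa=c+\lambda-1$ has minimum $\kappa(0)=0$ and satisfies $\nabla^2\kappa\succeq2\mu I$ for a constant $\mu>0$. For $f\ge1$ we get

$$
q(u,f)\ge\kappa(u)+Pf(u)\ge\mu|u|^2+Pf(u). \tag{1}
$$

Hence, if $1\le f\le2\Lambda$, the minimizers of $q(\cdot,f)$ lie in the ball $U=\{u:\mu|u|^2\le2\Lambda\}$.

A *node* is a history $z=(y_0,\dots,y_{t-1})$. It is a *leaf* if $t=\tau$ and *internal* otherwise. For a function $v$ on nodes we write $v_z(y)=v(z,y)$. A *policy* $\pi$ assigns a law on $U$ to each internal node. Starting from $J^*=J^\pi=\Phi$ on leaves, define

$$
J^*(z)=\min_uq(u,J^*_z),\qquad J^\pi(z)=\mathbb E_{u\sim\pi(z)}\,q(u,J^\pi_z).
$$

Backward induction gives $1\le J^*\le\Lambda$. At the root, $J^*=T(f^*_\theta)$, and $J^\pi$ is the image under $T$ of the cost of $\pi$.

We call $a(z,u)=q(u,J^*_z)-J^*(z)\ge0$ the *regret* of $u$ at $z$. A policy is *$\varepsilon$-accurate* if $J^\pi\le J^*+\varepsilon$ at every node.

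## 2 Nested policy improvement

### 2.1 Model minimization

We describe a step that turns an $\varepsilon$-accurate policy $\pi$ into an $O(\varepsilon^2)$-accurate one. The new policy is a program that calls the old one, with fresh randomness at every call.

**Splitting runs.** A *run* of $\pi$ from $z$ starts with one particle at $z$ and proceeds as follows.

- A particle at a leaf pays $\Phi$.
- A particle at an internal node $z'$ draws $u\sim\pi(z')$ and pays $c(u)$. It has $\lfloor\lambda(u)\rfloor$ or $\lceil\lambda(u)\rceil$ children, with mean number $\lambda(u)$.
- The children are placed at $(z',u+w)$ with independent noises and evolve independently.

The total payment has mean $J^\pi(z)$. Splitting keeps its variance bounded independently of $\tau$ (Lemma B.2).

**Probes.** Given $N$ independent pairs $(y_i,D_i)$ with $y_i\sim\mathcal N(0,I_p)$, form

$$
\hat P(u)=\frac1N\sum_{i=1}^ND_i\,\ell(u,y_i),\qquad \ell(u,y)=e^{u^\top y-|u|^2/2}. \tag{2}
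$$

A *probe* at $z$ takes $N=\lceil\tau/\varepsilon^2\rceil$ and lets $D_i$ be the payment of a run of $\pi$ from $(z,y_i)$. Let $s>0$ be the constant of Lemma B.1. The probe raises a *flag* if

$$
[\hat P]:=\sup_U\big(|\nabla\hat P|+\|\nabla^2\hat P\|_2\big)>2s .
$$

Otherwise it returns a minimizer $\hat u$ of the model $c+\lambda\hat P$ over $U$.

A flag warns that the one-step problem may have several competing minimizers, in which case the greedy step need not square the error. A *$\delta$-completion* of $\pi$ is a policy that probes the current node and plays $\hat u$ if there is no flag. If there is a flag, it draws a command in $U$ whose expected regret is at most $\delta$.

### 2.2 Convergence analysis

Under a completion, the gap $J^\pi-J^*$ is nearly a supermartingale with values in $[0,\varepsilon]$. Its one-step variances therefore sum to $O(\varepsilon^2)$ over any horizon, and they control the regrets at unflagged nodes.

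**Proposition 2.1.** *Let $\pi$ be $\varepsilon$-accurate, with $0<\varepsilon\le1/C$, and let $0\le\delta\le\varepsilon$. Every $\delta$-completion of $\pi$ is $C(\varepsilon^2+\delta)$-accurate. A run of the completion from any node raises at most $C$ flags in expectation.*

Since flags are few, the decisions at flagged nodes form a problem of effective horizon $O(\log(1/\varepsilon))$. It can be solved by multilevel sampling.

**Proposition 2.2.** *Let $\pi$ be $\varepsilon$-accurate, with $0<\varepsilon\le1/C$. At any internal node, one can draw a command in $U$ of expected regret at most $C\varepsilon^2$ using, in expectation, at most $\tau\varepsilon^{-C}$ probes and additional rollouts.*

We reach the region of quadratic convergence by turning on the state cost in a bounded number of increments. Nesting the step then gives the upper bound.

**Theorem 2.3.** *Under Assumption 1.1, for every $\theta\ge0$, $\tau\ge2$ and $0<\varepsilon\le1/4$,*

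$$
Q(\tau,\varepsilon)\le\tau^{2\log_2\log_2(1/\varepsilon)+C}\,\varepsilon^{-C}.
$$

The controller only simulates continuations of the current history. It therefore needs only the time, the current state and the state cost paid so far. Apart from simulation, it optimizes explicit smooth functions over the fixed ball $U\subset\mathbb R^p$.

## 3 Lower bounds

### 3.1 Dependence on the horizon

The doubly logarithmic exponent cannot be removed.

**Theorem 3.1.** *Under Assumption 1.1, for every $\theta\ge0$, $0<\varepsilon\le1/C$ and $\tau\ge\log_2(1/\varepsilon)$,*

$$
Q(\tau,\varepsilon)\ge\tau^{\frac15\log_2\log_2(1/\varepsilon)-C}.
$$

*This many rollouts are needed before the first command is issued.*

Combined with Theorem 2.3, this gives $Q(\tau,\varepsilon)=\tau^{\Theta(\log\log(1/\varepsilon))}$ for small $\varepsilon$ and $\tau\ge1/\varepsilon$. In particular, $Q(\tau,1/\tau)$ is superpolynomial.

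The hard instances consist of blocks, each containing a random walk driven by the inputs. A hidden bit decides whether small commands can steer the walk, and finding this bit takes a power of $\tau$ observations. Each observation is itself the hidden bit of a later block. The effect of a bit on the optimal cost is at worst squared by each block, up to a constant, so about $\log_2\log_2(1/\varepsilon)$ blocks matter.

**Remark 3.2.** The bound persists for systems with a quadratic final cost and bounded $C^\infty$ dynamics with bounded derivatives. It also persists if an oracle call returns any $\phi_t$ and all its derivatives at a point (Appendix D.3). These systems have $d=\tau$, and their Lipschitz constants grow with $\tau$ and $1/\varepsilon$.

### 3.2 Dependence on the risk-sensitivity parameter

The convexity condition of Dvijotham et al. (2014) is the exact threshold for the dependence on the accuracy.

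**Theorem 3.3.** *Under Assumption 1.1, the following hold.*

*(i) If $\theta\sigma^2\lambda_{\min}(G)\ge1$, then for every $B$, $\tau\ge2$ and $0<\varepsilon\le1/4$,*

$$
Q(\tau,\varepsilon)\le\tau^{2\log_2\log_2(1/\varepsilon)+C}\,\big(\log_2(1/\varepsilon)\big)^C\,\varepsilon^{-2}.
$$

*(ii) If $0\le\theta\sigma^2\lambda_{\min}(G)<1$, then for every $\nu>0$ and every large enough $B$, we have $Q(\tau,\varepsilon)\ge\varepsilon^{-\nu}$ for all small enough $\varepsilon$ and all $\tau\ge\log_2^2(1/\varepsilon)$.*

At the horizon $\tau=\lceil\log_2^2(1/\varepsilon)\rceil$, the cost is at most $\varepsilon^{-2-o(1)}$ in the first case. In the second case, which includes risk-neutral control, no single exponent works for all $B$.

## 4 Conclusion

For Gaussian actuator noise, a quadratic control cost and a bounded total state cost, we showed that: (i) globally near-optimal feedback takes polynomially many rollouts in the horizon at each fixed accuracy, in any state dimension; (ii) the degree of this polynomial is of order $\log\log(1/\varepsilon)$; (iii) sufficient risk aversion bounds the exponent of $1/\varepsilon$ uniformly in the cost bound. The leading constant, between $1/5$ and $2$, remains open. We also leave open whether a fully polynomial bound holds when the trajectory is Lipschitz in the inputs uniformly in $\tau$.

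## Appendix A. Notations

For a smooth function $\psi$ on $U$, let $\|\psi\|=\sup_U|\psi|+[\psi]$. For a bounded Borel function $f$, let $\langle f\rangle=[Pf]$. For a function $v$ on nodes, $\langle v\rangle$ is the function $z\mapsto\langle v_z\rangle$.

All functions minimized over $U$ are continuous in $u$ and Borel in their other arguments. We fix Borel minimizers, including an optimal command $u^*(z)$.

Given a policy, a bar denotes an average over its command at the current node. Define on internal nodes

$$
\mathcal Lv(z)=v(z)-\mathbb E[\lambda(u)Pv_z(u)].
$$

Let $\mathcal Gv(z)$ be the expected sum of $v$ over the internal particles of a run from $z$. Let $\mathcal Ev(z)$ be the expected sum over its leaf particles. Backward induction gives, for bounded $v$,

$$
v=\mathcal G\mathcal Lv+\mathcal Ev. \tag{3}
$$

In particular, $\mathcal G\mathcal Lv\le v$ when $v\ge0$.

We have $\mathcal L(J^\pi-J^*)=\bar a$ for the policy $\pi$ defining $\mathcal L$, and $\mathcal L1=1-\bar\lambda\ge-\bar\kappa$. Every internal particle has a child. Therefore

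$$
J^\pi-J^*=\mathcal G\bar a,\qquad \mathcal G1\le\tau\,\mathcal E1\le\tau(1+\mathcal G\bar\kappa). \tag{4}
$$

All these quantities are finite because $\tau$ is finite and $U$ is bounded.

## Appendix B. One-step problems and splitting runs

**Lemma B.1.** *There is a constant $s>0$ such that the following hold for every bounded Borel $f$.*

1. *For every $u\in U$, $\langle f\rangle^2\le C\operatorname{Var}f(u+w)$.*
2. *If $1\le f\le2\Lambda$, every minimizer of $q(\cdot,f)$ has norm at most $\langle f\rangle/\mu$.*
3. *If $f\ge1$, and either $\langle f\rangle\le3s$ or $\theta G\succeq I$, then $q(\cdot,f)$ is $\mu$-strongly convex on $U$.*
4. *If $\mathbb E[D_i\mid y_i]=f(y_i)$ and $\mathbb E[D_i^2\mid y_i]\le M^2$ in (2), then $\mathbb E\|\hat P-Pf\|^2\le CM^2/N$.*

*Proof.* 1. For $u'\in U$ and a multi-index $\alpha\neq0$,

$$
\partial^\alpha Pf(u')=\mathbb E\big[(f(u+w)-Pf(u))\,\partial^\alpha_{u'}\ell(u'-u,w)\big].
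$$

The last factor is bounded in $L^2$ uniformly over $u,u'\in U$. Apply the Cauchy–Schwarz inequality.

2. By (1), a minimizer satisfies $\mu|u|^2\le Pf(0)-Pf(u)\le\langle f\rangle|u|$.

3. Since $Pf\ge1$ and $\nabla^2\lambda\succeq0$, the product rule gives $\nabla^2q(\cdot,f)\succeq(2\mu-C\langle f\rangle)I$ on $U$. This determines $s$. If $\theta G\succeq I$, write, as Dvijotham et al. (2014) do,

$$
q(u,f)=\lambda(u)+\mathbb E\big[(f(w)-1)\exp\big(u^\top w+\tfrac12u^\top(\theta G-I)u\big)\big].
$$

The second term is convex and $\nabla^2\lambda\succeq2\mu I$.

4. Fix an integer $m>2+p/2$. The summands in (2) are independent elements of the Hilbert space $H^m(U)$. They have mean $Pf$ and mean squared norm at most $CM^2$. The claim follows from the Sobolev embedding $H^m(U)\subset C^2(U)$. ∎

**Lemma B.2.** *Suppose $J^\pi\le2\Lambda$. The payment of a run of $\pi$ from any node has second moment at most $C$. In expectation, the run has at most $2\Lambda$ leaf particles and $2\Lambda\tau$ internal particles.*

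*Proof.* Each leaf pays at least one, so $\mathcal E1\le J^\pi\le2\Lambda$. With (4), this gives both counts. Since $\mathcal L(J^\pi-1)=\bar\kappa$, we also have $\mathcal G\bar\kappa\le2\Lambda$.

Let $S(z)$ be the second moment, $n$ the number of children of the first particle, and $m=PJ^\pi_z(u)$. Expanding the square gives

$$
\mathcal LS(z)=\mathbb E\big[c^2+2c\lambda m+n(n-1)m^2\big]\le C\bar\kappa,
$$

because $\mathbb E[n(n-1)\mid u]\le\lceil\lambda\rceil(\lambda-1)$. By (3), $S\le C\mathcal G\bar\kappa+\Lambda^2\mathcal E1\le C$. ∎

**Lemma B.3.** *For any policy, suppose $0\le v\le M$ and $\mathcal Lv\ge-r$, where $r\ge0$ is bounded. Then*

$$
\mathcal G\langle v\rangle^2\le C\big(M^2+M^2\mathcal G\bar\kappa+M\mathcal Gr\big).
$$

*Proof.* Use the identity $2Mx-x^2=x_0^2+2(M-x_0)x-(x-x_0)^2$ with $x_0=v(z)$. It gives

$$
\mathcal L(2Mv-v^2)(z)=x_0^2(1-\bar\lambda)+2(M-x_0)\mathcal Lv(z)+\mathbb E\big[\lambda(u)(v_z(u+w)-x_0)^2\big].
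$$

By Lemma B.1(1), the right side is at least $-M^2\bar\kappa-2Mr+\langle v_z\rangle^2/C$. Apply $\mathcal G$ and use (3) with $0\le2Mv-v^2\le M^2$. ∎

## Appendix C. Convergence analysis proofs

The arguments in C.1 and C.2 apply to any terminal function with values in $[1,\Lambda]$. There, $\pi$ is $\varepsilon$-accurate with $\varepsilon\le1$, and we write $J=J^\pi$, $e=J-J^*$ and $\eta=\varepsilon^2/\tau$.

### C.1 The improvement step

**Lemma C.1.** *In a probe at $z$, let $\xi=\|\hat P-PJ_z\|$ and let $\varphi(z)$ be the probability of a flag. Then $\mathbb E\xi^2\le C\eta$ and $\varphi(z)\le C(\langle J_z\rangle^2+\eta)$. If there is no flag,*

$$
q(\hat u,J_z)\le J(z)+C\xi^2,\qquad a(z,\hat u)\le C\big(\xi^2+\langle e_z\rangle^2+\varepsilon^2\langle J_z\rangle^2\big). \tag{5}
$$

*If $\theta G\succeq I$, the minimizer $\hat u$ satisfies (5) without the flag test.*

*Proof.* The bound on $\xi$ follows from Lemmas B.1(4) and B.2. A flag implies $\langle J_z\rangle+\xi>2s$, so Markov's inequality bounds $\varphi$.

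If $\xi>s$, then (5) holds because its left sides are bounded. Suppose $\xi\le s$. With no flag we have $\langle J_z\rangle\le3s$. Under either hypothesis, $q(\cdot,J_z)$ is then $\mu$-strongly convex on $U$. Let $u_J$ be its minimizer.

Suppose $u'$ minimizes $q(\cdot,J_z)+\psi$ over $U$, where $\psi$ is $\beta$-Lipschitz on the segment $[u',u_J]$. Then

$$
\tfrac\mu2|u'-u_J|^2\le q(u',J_z)-q(u_J,J_z)\le\beta|u'-u_J|. \tag{6}
$$

Taking $\psi=\lambda(\hat P-PJ_z)$ gives $|\hat u-u_J|\le C\xi$ and $q(\hat u,J_z)\le q(u_J,J_z)+C\xi^2$. Since $q(u_J,J_z)\le J(z)$, the first bound in (5) follows.

By Lemma B.1(2), the points $u_J$, $\hat u$ and $u^*=u^*(z)$ have norm at most $C(\langle J_z\rangle+\langle e_z\rangle+\xi)$. We have $|\nabla\lambda(u)|\le C|u|$ on $U$, and $0\le e\le\varepsilon$. Thus $\psi=-\lambda Pe_z$ is $\beta$-Lipschitz on the convex hull of the three points, with

$$
\beta=C\big(\langle e_z\rangle+\varepsilon\langle J_z\rangle+\xi\big).
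$$

For this $\psi$, (6) gives $|u^*-u_J|\le C\beta$, so $|u^*-\hat u|\le C\beta$. Finally,

$$
a(z,\hat u)=q(\hat u,J_z)-q(u^*,J_z)+\psi(\hat u)-\psi(u^*)\le C\xi^2+C\beta^2 .\qquad∎
$$

**Proof of Proposition 2.1.** All operators and averages refer to the completion. Put

$$
r(z)=\big(\mathbb E\,q(u,J_z)-J(z)\big)_+ .
$$

Conditionally on a flag, $\mathbb E\,q(u,J_z)\le J^*(z)+\delta+C\varepsilon\le J(z)+C\varepsilon$. Lemma C.1 therefore gives

$$
r\le C(\eta+\varepsilon\varphi),\qquad \bar a\le C\big(\eta+\langle e\rangle^2+\varepsilon^2\langle J\rangle^2\big)+\delta\varphi. \tag{7}
$$

From the definitions,

$$
\mathcal L(J-1)=J-\mathbb E\,q(u,J_z)+\bar\kappa\ge\bar\kappa-r,\qquad 
\mathcal Le=J-\mathbb E\,q(u,J_z)+\bar a\ge-r .
$$

Fix a starting node, evaluate every $\mathcal G$ there, and let $X=\mathcal Gr<\infty$. The first inequality and (3) give $\mathcal G\bar\kappa\le2\Lambda+X$. By (4), $\mathcal G\eta\le C\varepsilon^2(1+X)$.

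Lemma B.3 with $v=J-1$ gives $\mathcal G\langle J\rangle^2\le C(1+X)$. Hence $\mathcal G\varphi\le C(1+X)$, and (7) yields $X\le C\varepsilon(1+X)$. For small $\varepsilon$ we conclude that

$$
X\le C\varepsilon,\qquad \mathcal G\eta\le C\varepsilon^2,\qquad \mathcal G\bar\kappa+\mathcal G\langle J\rangle^2+\mathcal G\varphi\le C .
$$

The expected number of flags is $\mathcal G\varphi$, so it is bounded.

Lemma B.3 with $v=e$ and $M=\varepsilon$ now gives $\mathcal G\langle e\rangle^2\le C\varepsilon^2$. By (7), $\mathcal G\bar a\le C(\varepsilon^2+\delta)$. The accuracy claim follows from (4). ∎

### C.2 Flagged nodes

**Proof of Proposition 2.2.** Let $\pi^\circ$ be the completion that plays $u^*$ after a flag. Its value $J^\circ$ satisfies $J^\circ\le J^*+C\varepsilon^2\le2\Lambda$ by Proposition 2.1.

A *stopped run* is a run of $\pi^\circ$ in which each flagged particle is frozen before it acts. It can be simulated without knowing $u^*$. It returns a payment $Y$ and a list $\mathcal H$ of frozen nodes. In the full run, the descendants of each frozen particle would pay at least one. Lemma B.2 thus gives

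$$
\mathbb E(Y+|\mathcal H|)^2\le C. \tag{8}
$$

It also shows that a stopped run uses at most $C\tau$ probes and additional rollouts in expectation.

*Truncation.* Starting from $H_0\equiv\Lambda$, define

$$
W_j(z)=\mathbb E\Big[Y+\sum_{z'\in\mathcal H}H_j(z')\Big],\qquad 
H_{j+1}(z)=\min\Big\{\Lambda,\ \min_{u\in U}q(u,(W_j)_z)\Big\},
$$

where the stopped run starts at $z$. At an internal node,

$$
W_j(z)=\mathbb E\big[\mathbf 1_{\text{no flag}}\,q(\hat u,(W_j)_z)\big]+\varphi(z)H_j(z).
$$

Induction on $j$ and backward induction on $z$ give $H_j\ge J^*$ and $W_j\ge J^*$.

In a full run of $\pi^\circ$ from $z$, let $m_j$ be the expected number of flagged particles with exactly $j$ flagged strict ancestors. Replacing every minimum over $U$ by the choice $u^*$ bounds $W_j(z)$ by the mean payment of a run in which these particles are frozen and charged $\Lambda$. So $W_j(z)\le J^\circ(z)+\Lambda m_j$.

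By Proposition 2.1, $\sum_im_i\le C$, and each flagged particle has at most $C$ flagged descendants in expectation. Thus $\sum_{i\ge j}m_i\le Cm_j$. These tail sums therefore shrink by a factor $1-1/C$ at each step. For a suitable $j_*=\lceil C\log(1/\varepsilon)\rceil$,

$$
J^*\le W_{j_*}\le J^*+C\varepsilon^2. \tag{9}
$$

*Estimation.* We define randomized estimators $\hat H_{j,n}(z)$ for $j,n\ge0$, starting from $\hat H_{0,n}=\Lambda$. To draw a level-$l$ pair $(y,D_l)$, take $y\sim\mathcal N(0,I_p)$, make a stopped run from $(z,y)$, and set

$$
D_0=Y+\sum_{z'\in\mathcal H}\hat H_{j,0}(z'),\qquad 
D_l=\sum_{z'\in\mathcal H}\big(\hat H_{j,l}(z')-\hat H_{j,l-1}(z')\big)\quad(l\ge1).
$$

Let $\hat P_{j,n}$ be the sum over $l=0,\dots,n$ of the estimators (2) built from $16^{n-l}$ independent level-$l$ pairs. Let $\hat H_{j+1,n}(z)$ be the projection of $\min_U(c+\lambda\hat P_{j,n})$ onto $[1,\Lambda]$.

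We claim that, for a large constant $A$ and uniformly in $z$,

$$
\|\hat H_{j,n}(z)-H_j(z)\|_{L^2}\le A^j2^{-n},\qquad 
\Big\|\sup_U|\hat P_{j,n}-P(W_j)_z|\Big\|_{L^2}\le CA^j2^{-n}. \tag{10}
$$

The first bound holds for $j=0$. Assume it holds for $j$ and all $n$. Minkowski's inequality, applied conditionally on the stopped run, and (8) give $\mathbb E[D_l^2\mid y]^{1/2}\le CA^j2^{-l}$. The conditional means telescope, and their sum is within $CA^j2^{-n}$ of $W_j(z,y)$. By Lemma B.1(4), the error of $\hat P_{j,n}$ is at most

$$
CA^j\Big(2^{-n}+\sum_{l=0}^n2^{-l}4^{-(n-l)}\Big)\le3CA^j2^{-n}.
$$

This is the second bound, with a constant independent of $A$. Minimization and projection are nonexpansive and $\lambda$ is bounded on $U$. The first bound follows for $j+1$ if $A$ is large.

Let $t_{j,n}$ be the supremum over $z$ of the expected number of stopped runs used by $\hat H_{j,n}(z)$. Then $t_{0,n}=0$ and, with $t_{j,-1}=0$,

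$$
t_{j+1,n}\le\sum_{l=0}^n16^{n-l}\big(1+Ct_{j,l}+Ct_{j,l-1}\big).
$$

Induction gives $t_{j,n}\le A^j32^n$ for large $A$.

Take the least $n$ with $A^{j_*}2^{-n}\le\varepsilon^2$, and output a minimizer of $c+\lambda\hat P_{j_*,n}$ over $U$. Its regret is at most twice the uniform distance between this model and $q(\cdot,J_z^*)$. By (9) and (10), the expected regret is at most $C\varepsilon^2$. Since $j_*,n\le C\log(1/\varepsilon)$, the expected number of stopped runs is at most $\varepsilon^{-C}$. ∎

### C.3 Proof of Theorem 2.3 and Theorem 3.3(i)

Let $R(\pi)$ be the supremum over starting nodes of the expected number of rollouts in a run of $\pi$, including those made inside $\pi$. Following only the first child of each particle gives an ordinary execution of $\pi$. It therefore suffices to bound $R$.

Propositions 2.1 and 2.2 provide a constant $C_0\ge2$ with the following property. For $\varepsilon'\le1/C_0$, an $\varepsilon'$-accurate policy $\pi$ yields a $C_0\varepsilon'^2$-accurate policy $\pi^+$. If $\theta>0$, we also take $C_0\ge1/\theta$.

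In expectation, a run of $\pi^+$ has at most $C\tau$ particles and $C$ flags. It thus uses at most $\tau\varepsilon'^{-C}$ probes and additional rollouts. Given the past, each probe has expected cost at most $2\tau\varepsilon'^{-2}R(\pi)$. Hence

$$
R(\pi^+)\le\tau^2\varepsilon'^{-C}R(\pi). \tag{11}
$$

If $\theta G\succeq I$, we omit the flag test. The proof of Proposition 2.1 applies with $\varphi=0$, and (11) improves to $R(\pi^+)\le C\tau^2\varepsilon'^{-2}R(\pi)$.

*Initialization.* Let $m=\lceil8C_0\Lambda^2\rceil$ and $\Phi_i=1+\frac im(\Phi-1)$. The zero policy is optimal for $\Phi_0$ and has $R=1$.

Suppose $\pi$ is $1/(4C_0)$-accurate for $\Phi_i$. Passing to $\Phi_{i+1}$ does not decrease $J^*$, and it increases $J^\pi$ by at most $(\Lambda/m)\mathcal E1\le1/(4C_0)$. So $\pi$ is $1/(2C_0)$-accurate for $\Phi_{i+1}$, and one improvement restores accuracy $1/(4C_0)$. After $m$ steps we have a $1/(4C_0)$-accurate policy for $\Phi$ with $R\le\tau^C$.

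*Quadratic phase.* Let $K=\lceil\log_2\log_2(1/\varepsilon)\rceil$ and $\varepsilon_i=\varepsilon^{2^{i-K}}/C_0$. Then

$$
\frac1{2C_0}\le\varepsilon_0\le\frac1{C_0},\qquad \varepsilon_{i+1}=C_0\varepsilon_i^2,\qquad \prod_{i<K}\varepsilon_i^{-1}\le\frac{C_0^K}{\varepsilon}.
$$

After $K$ further improvements the policy is $\varepsilon/C_0$-accurate, so $f_\theta\le f_\theta^*+\varepsilon$. By (11), $R\le\tau^{2K+C}(C_0^K/\varepsilon)^C$. If $\theta G\succeq I$, we get $R\le\tau^{2K+C}C^K\varepsilon^{-2}$ instead. A constant raised to the power $K$ is at most $(\log_2(1/\varepsilon))^C$, which proves both claims. ∎

## Appendix D. Lower bound proofs

We specify instances through $\Phi$. They use only the first coordinate of each input, and we choose coordinates in which $G$ is diagonal with its smallest entry first. The other command coordinates only add cost, so we write $u_t$ and $y_t$ for first coordinates. Unused time steps do not change the optimal value.

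An input can serve as an almost uncontrollable coin. For every $u$ and every integer $N\ge1$, the law of the fractional part $\{N(u+w)\}$ is within $1/N$ of uniform in total variation. Indeed, adding to $w$ an independent uniform variable on $[0,1/N]$ makes it exactly uniform, and changes the law of $w$ by at most $1/N$.

The Bellman step is Lipschitz in the supremum norm, with constant $\max_U\lambda$. For a fixed horizon, errors that vanish uniformly as $N\to\infty$ therefore have a vanishing effect on the optimal value.

**Lemma D.1.** *Let $\Phi'$ be an instance of horizon $\tau-1$ with optimal value $A'$. Let $A\in[1,\Lambda]$ satisfy $|A'-A|\ge\Delta>0$. Put $\Phi=\Phi'(y_1,\dots,y_{\tau-1})$ if $y_0>0$, and $\Phi=A$ otherwise. If $\varepsilon\le\Delta^2/C$, an $\varepsilon$-optimal controller has $(A-A')u_0>0$ with probability at least $0.9$.*

*Proof.* Let $f=J^*_z$ at the root, so that $Pf(u)=A+(A'-A)\mathbb P(u+w>0)$. If $(A-A')u\le0$, then (1) gives $q(u,f)\ge q(0,f)$. A command with $(A-A')u>0$ and $|u|\le1$ has

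$$
q(u,f)\le q(0,f)-\Delta|u|/3+Cu^2.
$$

Taking $|u|$ to be a small multiple of $\Delta$ shows that commands of the first kind have regret at least $\Delta^2/C$. The expected regret of $u_0$ is at most $T(f_\theta)-T(f^*_\theta)\le C\varepsilon$. Apply Markov's inequality. ∎

### D.1 Hiding one bit

A *block* consists of $n+1$ inputs. Each of the first $n$ is read as a letter in $\{1,2,3,4\}$, namely the quartile of $\mathcal N(0,1)$ that contains it. The last is read as $\lfloor N\{Ny\}\rfloor$. A block thus produces a word $(\omega,i)$ in

$$
\mathcal X=\{1,2,3,4\}^n\times\{0,\dots,N-1\}.
$$

Define two functions of a letter by their lists of values,

$$
\chi_+=(1,-1,-1,1),\qquad \chi_-=(-1,-1,1,1).
$$

As functions of the input, $\chi_+$ is even and $\chi_-$ is the sign.

For $b\in\{+,-\}$, define a law $\mathcal D_b$ on labelings $\mathcal X\to\{+,-\}$. Draw independent uniform signs $\varsigma(\omega')$ for all strings $\omega'$ of fewer than $n$ letters, and set

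$$
S_b(\omega)=\sum_{t=1}^n\varsigma(\omega_1,\dots,\omega_{t-1})\,\chi_b(\omega_t).
$$

Given the signs, label the words independently. The word $(\omega,i)$ gets the label $+$ with probability $\frac12+\frac14\sin(S_b(\omega)/\sqrt n)$.

Call a pair of laws $(\mathcal D_+,\mathcal D_-)$ on labelings *$\alpha$-hidden* if there is a randomized simulator, with access to $b$ on request, that has the following two properties. They must hold for each $b$ and against every randomized adaptive algorithm that queries labels.

- (a) Its answers are distributed as if they came from a labeling drawn from $\mathcal D_b$.
- (b) The probability that it reads $b$ is at most $\alpha$ times the expected number of queries.

**Lemma D.2.** *For $n\ge2$, the pair defined above is $\alpha$-hidden with $\alpha\le Cn^{-1/4}\log n$.*

*Proof.* Let $m=\lceil n^{1/4}\rceil$ and fix at most $m$ distinct words. At each prefix, call *heavy* a next letter used by the largest number of these words. Couple the signs under the two laws so that the increments agree on the heavy letter. This multiplies each sign by a fixed $\pm1$, so both marginals are correct.

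Whenever one of the words takes another letter, the number of words sharing its prefix is at least halved. Hence $|S_+-S_-|\le2\log_2m$ on each word.

Given the signs, label probabilities lie in $[1/4,3/4]$. Their logarithms under the two laws therefore differ by at most $2\log_2m/\sqrt n$. Multiplying and averaging over the signs, the log-probabilities of any assignment of labels to these words differ by at most

$$
\zeta=2m\log_2m/\sqrt n .
$$

Consequently, during the first $m$ distinct queries, the two conditional probabilities that the next label is $+$ differ by at most $2\zeta$. The simulator draws a uniform number and compares it with both. It reads $b$ only if the number falls between them, or if more than $m$ distinct queries are made. This gives (a). A union bound and Markov's inequality give (b) with $\alpha=2\zeta+1/m$. ∎

To *compose* two pairs, draw an outer labeling from $\mathcal D_b$ and replace each label $b'$ by an independent inner labeling from $\mathcal D'_{b'}$.

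**Lemma D.3.** *The composition of an $\alpha$-hidden pair and an $\alpha'$-hidden pair is $\alpha\alpha'$-hidden.*

*Proof.* Run one inner simulator for each outer word. When it reads its bit, obtain that bit by querying the outer simulator.

The algorithm and the inner simulators together form one adaptive algorithm facing the outer simulator. By (a), they behave as if the outer labeling had been drawn in advance. By (b), the bit $b$ is read with probability at most $\alpha\,\mathbb EZ$, where $Z$ counts the inner simulators that read their bits.

Now draw the outer labeling in advance and condition on it. Each inner simulator faces an adaptive algorithm, made of all the other components. Applying (a) to each in turn proves (a) for the composition. Summing (b) over them bounds $\mathbb EZ$ by $\alpha'$ times the expected number of queries. ∎

### D.2 Proof of Theorem 3.1

A depth-$0$ instance with bit $b$ is the constant $A_0^b$, where $A_0^+=\Lambda$ and $A_0^-=1$. A depth-$(j+1)$ instance with bit $b$ starts with a block labeled according to $\mathcal D_b$. After a word with label $b'$, it continues with an independent depth-$j$ instance with bit $b'$. By Lemma D.3, the two laws of depth-$K$ instances are $\alpha^K$-hidden.

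*Ideal values.* Put $\bar A_j=(A_j^++A_j^-)/2$, $\Delta_j=A_j^+-A_j^-$ and $\delta=n^{-1/2}$. Define $A_{j+1}^b$ as the optimal value of the $n$-step problem with terminal function

$$
\bar A_j+\tfrac14\Delta_j\sin(\delta S_b). \tag{12}
$$

This function is the mean of $A_j^{b'}$ over a random label $b'$. All the $A_j^b$ therefore lie in $[1,\Lambda]$. We show that, for $n\ge\max\{4,\Lambda^2/\mu^2\}$, they do not depend on the signs and satisfy

$$
\Delta_{j+1}\ge\Delta_j^2/C. \tag{13}
$$

Since $\Delta_0=\Lambda-1>0$, we may assume by induction that $\Delta_j>0$.

For $b=+$, let $v_t(S)=\bar A_j+\frac14\Delta_j\cos^{n-t}(\delta)\sin(\delta S)$. The addition formula gives $v_{t+1}(S+\varsigma\chi_+)=v_t(S)+\beta\chi_+$ for a coefficient $|\beta|\le\Lambda\delta\le\mu$. The function $P\chi_+$ vanishes at zero together with its derivative, and its second derivative is bounded by $\mathbb E|w^2-1|\le2$. So $|P\chi_+(u)|\le u^2$. By (1), the zero command is optimal at every step, and $A^+_{j+1}=\bar A_j$.

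For $b=-$, the map $u\mapsto-u$ exchanges the two possible signs at a node. By backward induction, the value depends only on the time and the partial sum.

Consider the policy $u=-\varsigma\gamma\delta$ with $0<\gamma\le1$. Its total control cost is $g(\gamma)$. The increments are independent with mean $-m$, where $m=\mathbb P(|w|\le\gamma\delta)\in[0.7\gamma\delta,\,0.8\gamma\delta]$. Thus

$$
\mathbb E\sin(\delta S_-)=\operatorname{Im}(\cos\delta-\mathrm i\,m\sin\delta)^n\le-\gamma/5 .
$$

Indeed, the modulus is at least $\cos^n\delta\ge1/2$, and the argument $-n\arctan(m\tan\delta)$ lies in $[-\gamma,-\gamma/2]$. It follows that

$$
A_{j+1}^-\le\bar A_j-\gamma\Delta_j/20+C\gamma^2.
$$

Taking $\gamma$ to be a small multiple of $\Delta_j$ proves (13). Iterating (13) gives $\Delta_j\ge2^{-C2^j}$.

*Parameters.* Let $K=\lfloor\log_2\log_2(1/\varepsilon)\rfloor-C_1$, where the integer constant $C_1$ is large enough to ensure $\Delta_K\ge\varepsilon^{1/4}$. Let $n=\lfloor(\tau-1)/K\rfloor-1$.

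For small $\varepsilon$ we have $1\le K\le\log_2\tau$, and $\tau$ is large. Hence $n\ge\tau/(2\log_2\tau)$, the condition for (13) holds, and $\alpha\le\tau^{-1/5}$.

*Actual values.* At most $K(4^nN)^K$ strings of letters end just before the last input of a block. Hoeffding's inequality and a union bound give the following for large $N$. With probability at least $0.99$, after every such string, the fraction of $+$ labels is within $N^{-1/3}$ of its mean given the signs.

On this event, suppose that the children at the end of a block have their ideal values. Their mean under any command is then within $o(1)$ of (12) as $N\to\infty$. The same holds for the Bellman minimum, because $\inf_uPf(u)\le\min_uq(u,f)\le Pf(0)$. By induction over the blocks, for large $N$ the optimal value is within $\Delta_K/4$ of $A_K^b$.

*Conclusion.* Draw $b$ uniformly and draw a depth-$K$ instance with bit $b$. Apply Lemma D.1 with $A=\bar A_K$ and $\Delta=\Delta_K/4$, which is allowed for small $\varepsilon$. The sign of $u_0$ then identifies $b$ with probability at least $0.89$.

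Each rollout queries at most one label of the composed labeling. Answer these queries with the simulator. Until it reads $b$, the interaction is independent of $b$. The success probability is thus at most $\frac12+\frac12\mathbb P(\text{read})$, so $\mathbb P(\text{read})\ge3/4$. The expected number of rollouts before the first command is at least $\frac34\alpha^{-K}\ge\frac34\tau^{K/5}$. ∎

### D.3 Proof of Remark 3.2

The costs above are constant on products of intervals whose endpoints form a known, locally finite set. Given $\eta>0$, choose a smooth function $\psi:\mathbb R\to[0,1]$ whose support is compact and avoids these endpoints. Choose it so that $\mathbb P(\psi(u+w)=1)\ge1-\eta$ for all $u\in U$.

For $t<\tau-1$, let $\phi_t$ write $\arctan y_t$ into a new state coordinate. It passes the other coordinates through a smooth compactly supported function equal to the identity on $[-2,2]$. The last map recovers the inputs and outputs

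$$
\sqrt{2F(\bar y)}\,\prod_t\psi(y_t)
$$

in one coordinate, with zeros in the others. It outputs zero if a stored coordinate lies outside $(-\pi/2,\pi/2)$. The final cost is $\frac12|x_\tau|^2$.

These maps are smooth and bounded, with bounded derivatives. Only the last one depends on the instance, and one value of $F$ determines all its derivatives at a point.

The value of any policy with commands in $U$ changes by at most $\Lambda(\max_U\lambda)^\tau\tau\eta$. Commands outside $U$ have regret at least one. For small $\eta$, the regret gap in Lemma D.1 is thus preserved up to a factor two, and the proof of Theorem 3.1 applies. ∎

### D.4 Proof of Theorem 3.3(ii)

Let $\gamma=\lambda_{\min}(G)$ and $\rho=\theta\gamma<1$. We construct a step with two optimal commands, each of which passes almost all the weight to its own continuation. We then hide one good leaf in the resulting binary tree, as in Kearns et al. (2002).

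*A flat one-step problem.* Write $\mathcal V(u,v)=g(u)+\frac1\theta\log\mathbb Ee^{\theta v(u+w)}$, with the usual reading at $\theta=0$. Let

$$
v_0(y)=-\frac{\gamma y^2}{2(1-\rho)},\qquad V_0=\frac{\log(1-\rho)}{2\theta},\qquad \Gamma_u=\mathcal N\big((1-\rho)u,\,1-\rho\big),
$$

where $V_0=-\gamma/2$ if $\theta=0$. Completing the square gives

$$
e^{\theta(g(u)+v_0-V_0)}\,d\mathcal N(u,1)=d\Gamma_u,\qquad 
\mathcal V(u,v)=V_0+\frac1\theta\log\int e^{\theta(v-v_0)}d\Gamma_u. \tag{14}
$$

Set $\beta_0=2^{-1/(4\nu)}$. Fix $\delta\in(0,1/2)$ with $e^{-\theta\delta}(1-2\delta)>\beta_0$. Choose $L$ such that $v_0(L)\le V_0$ and $\Gamma_0((-\infty,-L])\le\delta$. For $L'>L$, put

$$
I=\{y:L\le|y|\le L'\},\qquad v=\max\{v_0,v_0(L')\}+\mathbf 1_{I^c}.
$$

The function $v$ is even, bounded and at most one.

By (14), $\mathcal V(u,v_0+\mathbf 1_{|y|<L})\to V_0$ as $u\to\infty$. Fix a large $u$ and let $L'\to\infty$. Dominated convergence gives an $L'$ for which $V_1:=\min_u\mathcal V(u,v)\le V_0+\delta$.

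Let $\pm u_1$ be minimizers, with $u_1\ge0$. Jensen's inequality in (14) gives $\Gamma_{u_1}(I^c)\le V_1-V_0\le\delta$. Hence

$$
V_0\le V_1\le V_0+\delta,\qquad \Gamma_{u_1}([L,L'])\ge1-2\delta. \tag{15}
$$

*Rounds.* Take $M$ large enough that $M+v\ge0$ and $A:=T(M+V_1)\ge2$, and let $B\ge M+1$. On $I$ we have $v=v_0\le V_1$, so

$$
r(y)=\frac{T(M+v(y))-1}{A-1}\in[0,1].
$$

A round uses two inputs, the first of which is denoted $y$.

- If $y\notin I$, the terminal value is fixed at $T(M+v(y))$.
- If $y\in I$, the second input tosses a coin with success probability $r(y)$.
- On failure, the terminal value is fixed at $1$. On success, the sign of $y$ is recorded and a new round starts.

After $k$ successful rounds the terminal value is $A$. In a *planted* instance, it is $1$ instead for one particular word of $k$ recorded signs.

Suppose first that the coins are exact and no word is planted. If the next round has value $A$, then the value after $y$ is $T(M+v(y))$. Every round thus starts with value $A$, and both $\pm u_1$ are optimal.

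In a planted instance, play $\pm u_1$ at the start of each round according to the planted word, and play zero otherwise. This policy has value $A-(A-1)\beta^k$, where

$$
\beta=\lambda(u_1)\,\mathbb E\big[(r\mathbf 1_{[L,L']})(u_1+w)\big].
$$

As $M\to\infty$, $r(y)\to e^{\theta(v_0(y)-V_1)}$ on $I$. By (14) and (15),

$$
\beta\to e^{\theta(V_0-V_1)}\,\Gamma_{u_1}([L,L'])>\beta_0 .
$$

Fix $M$ with $\beta\ge\beta_0$. Planting then lowers the optimal value by at least $\beta_0^k$. Implement each coin as the event that the second input $y'$ satisfies $\{Ny'\}<r(y)$. For large $N$, this changes the optimal values by at most $\beta_0^k/4$.

*Counting rollouts.* Apply Lemma D.1 with reference value $A-\beta_0^k/2$ and $\Delta=\beta_0^k/4$. Let $k$ be the largest integer for which $\varepsilon\le\Delta^2/C$. Then $2^k\ge c'\varepsilon^{-2\nu}$ for some $c'>0$ independent of $\varepsilon$. For small $\varepsilon$, the required horizon $2k+1$ is at most $\log_2^2(1/\varepsilon)$.

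With probability at least $0.9$, the first command is negative on the unplanted instance. With the same probability, it is positive on each planted instance. Plant a uniformly random word and couple the two executions. They agree until a rollout records that word, so this must happen with probability at least $0.8$.

Each rollout records at most one word. The expected number of rollouts on the unplanted instance is therefore at least $0.8\cdot2^k$, which exceeds $\varepsilon^{-\nu}$ for small $\varepsilon$. ∎
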